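# Exponential lower bounds for exactly optimal decoding on pure-state channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piveteau and Renes showed that belief propagation with quantum messages (BPQM) optimally decodes binary linear codes with tree Tanner graphs on pure-state channels. Their exact circuit is exponentially large in the code dimension $k$, so they replaced it by an efficient approximation. Here we show that the exponential cost can be inherent in exact optimality. Our bounds allow arbitrary two-qubit gates, unlimited ancillas, and intermediate measurements with free classical control. First, for every indecomposable binary linear code of length $n$ and almost every choice of the $n$ channel parameters, exactly optimal block decoding takes $2^k$ operations up to factors polynomial in $n$. If the code also has a tree Tanner graph, the cost of decoding $\ell$ independent bits is $2^\ell$ in the same sense. Second, we give an explicit family of tree codes that requires $2^{\Omega(n)}$ operations on every fixed binary pure-state channel whose outputs are distinct and nonorthogonal. Finally, for rational overlaps we obtain a weak lower bound for approximate decoding of this family. We also show that a bound superpolynomial in $n$ and $\log\log\frac1\epsilon$, at suboptimality $\epsilon$, would imply $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

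## 1 Introduction

Decoding a classical code sent through a channel with quantum outputs means discriminating the states produced by its codewords. For linear codes and binary pure-state channels, the best measurement is known in closed form [6, 7]. The difficulty is to build it from elementary operations.

Renes introduced BPQM for this purpose [1], and Rengaswamy *et al.* found it to be block optimal on a five-bit code [2]. Piveteau and Renes proved block optimality for every code with a tree Tanner graph [3]. They also noticed that the circuit depends on a *branch list* of $2^{k-1}$ angles and therefore has exponential size. When only one bit is wanted, the branch can be measured and the relevant angles computed classically. That shortcut prevents the circuit from being rewound for the next bit. For the whole codeword, they instead stored discretized angles in quantum registers, reaching suboptimality $\epsilon$ with $\mathrm{poly}(n,\log\frac1\epsilon)$ gates.

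BPQM has since been extended to codes with small trellises [4] and applied to random LDPC codes [5]. The trellis block decoder is efficient and exactly optimal if quantum registers can hold real numbers at unit cost. Its efficient realization on qubits is again approximate.

Was the approximation necessary? With a finite gate set, exactness usually fails for trivial reasons. With arbitrary two-qubit gates it is always attainable, and there is no evident reason for it to be expensive. The branch list is generated by a short recursion from $n$ parameters, or from one parameter if the channels are identical.

We show that the approximation cannot in general be avoided. Our results are the following.

- For every indecomposable code and almost all channel parameters, exactly optimal block decoding needs $\Omega(2^k/k)$ two-qubit operations, and $O(n2^k)$ suffice (Theorem 4.1 and Proposition 3.2).
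- If the code also has a tree Tanner graph, exactly optimal decoding of $\ell\ge1$ independent bits costs between $\Omega(2^\ell/\ell)$ and $O(n2^\ell)$. Without intermediate measurements, even one bit costs $\Omega(2^k/k)$ (Section 4).
- An explicit family of tree codes with two-state trellises needs $2^{\Omega(n)}$ operations for exactly optimal block decoding on *every* fixed channel with distinct, nonorthogonal outputs. For transcendental overlap the bound is $\Omega(2^k/k^2)$ (Theorem 5.1).
- For rational nonzero overlap, small decoders for this family have an explicit, though extremely small, suboptimality. There is a complexity-theoretic obstacle to proving a much larger one (Section 6).

The lower bounds are unconditional and do not assume that the decoder passes messages. They do not limit the efficient approximations of [3, 4] at practical accuracies.

### 1.1 From optimality to square roots

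An optimal decoder must have amplitudes in prescribed ratios, which are square roots of ratios of syndrome probabilities. On a tree code these include $\tan(\varphi/2)$ for every angle $\varphi$ in the branch list. For block decoding the requirement applies to *each* sequence of measurement outcomes, so adaptivity does not evade it.

Amplitudes are multilinear polynomials in the entries of the gates. A dimension count then shows that $T$ gates can produce only $O(T\log T)$ independent square roots. The problem becomes one of showing that exponentially many of the required square roots are independent.

### 1.2 Generic and fixed channels

For generic parameters, independence follows from the irreducibility of coset weight enumerators. For identical channels all these enumerators are polynomials in one number, and further arguments are needed. When this number is transcendental, we locate exponentially many distinct simple complex zeros. When it is algebraic, we find exponentially many primes that each divide some enumerator exactly once. The tool here is growth in the groups $\mathrm{PSL}_2(\mathbb F_p)$, applied to the transfer matrices of the code.

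### 1.3 Other algebraic lower bounds

Lower bounds from the arithmetic of coefficients go back to Strassen [8]. The dimension count we use is that of Shoup and Smolensky [9]. Square roots of primes were used in this way by Lokam [10], and a related field argument bounds square root rank [11].

The closest quantum work known to us is that of Jia and Wolf [12]. They construct states and unitaries of exponential exact complexity by giving them exponentially many algebraically independent entries. That method cannot give our bounds: the transcendence degree here is at most $n$, and it is zero for an algebraic channel. Moreover, our numbers are dictated by the decoding problem, and proving their independence is the main task. We know of no earlier superpolynomial circuit lower bound for this problem.

Our argument for algebraic channels borrows from Bourgain and Gamburd [13] the combination of height estimates, Dickson's classification, and Helfgott's growth theorem [14, 15]. It averages over primes as in Gallagher's larger sieve [16] and uses a calculation from Serre's lifting lemma [17]. The obstacle in Section 6 adapts Aaronson's observation that state-preparation lower bounds imply separations of complexity classes [18].

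## 2 Preliminaries

### 2.1 Linear codes on pure-state channels

Let $\mathcal C$ be a binary $(n,k)$ code with a full-rank generator matrix $G$ and columns $g_1,\dots,g_n$. A uniformly random message $u\in\mathbb F_2^k$ is encoded as $\vec x=uG$. The receiver obtains

$$|\Psi_u\rangle=\bigotimes_{i=1}^n\Big(\cos\tfrac{\theta_i}2|0\rangle+(-1)^{x_i}\sin\tfrac{\theta_i}2|1\rangle\Big),\qquad \theta_i\in(0,\pi).$$

The two outputs of the $i$th channel have overlap $\cos\theta_i$.

Let $\mu$ be the product distribution on $\mathbb F_2^n$ with $\Pr[e_i=1]=\sin^2\frac{\theta_i}2$. For $s\in\mathbb F_2^k$ define

$$P(s)=\sum_{e:\,Ge=s}\mu(e),\qquad |\psi_s\rangle=\frac1{\sqrt{P(s)}}\sum_{e:\,Ge=s}\sqrt{\mu(e)}\,|e\rangle .$$

Each $P(s)$ is a positive element of the field $\mathbb K=\mathbb Q(\cos\theta_1,\dots,\cos\theta_n)$. The vectors $|\psi_s\rangle$ are orthonormal, and

$$|\Psi_u\rangle=\sum_s(-1)^{u\cdot s}\sqrt{P(s)}\,|\psi_s\rangle. \tag{1}$$

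Since $(-1)^{e_i}$ has mean $\cos\theta_i$, Fourier inversion gives

$$P(Ge)=2^{-k}\sum_{\vec x\in\mathcal C}(-1)^{e\cdot\vec x}\prod_{i:\,x_i=1}\cos\theta_i. \tag{2}$$

A decoding task is specified by a subspace $U\subseteq\mathbb F_2^k$ of dimension $\ell\ge1$. The decoder outputs $v\in\mathbb F_2^k$ and succeeds if $v\cdot a=u\cdot a$ for all $a\in U$. Block decoding is the case $U=\mathbb F_2^k$.

Decoding the $r$th codeword bit is the case $U=\{0,g_r\}$. On a tree code, the cosets $\{s,s+g_r\}$ are the branches of [3], and the ratio of their two probabilities is $\tan^2(\varphi/2)$ for the branch angle $\varphi$.

The *suboptimality* $\epsilon$ of a decoder is the optimal success probability minus its own. Throughout, *optimal* means $\epsilon=0$, and $\log$ has base two.

### 2.2 Static and adaptive decoders

A decoder acts on the channel outputs and any number of ancillas in the state $|0\rangle$. A *step* is an instrument on two qubits with finitely many outcomes. By refining outcomes, we may assume that each has one Kraus operator. Unitary gates, measurements and resets are all steps.

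An *adaptive decoder* is a finite decision tree of steps. The next instrument, and the qubits it acts on, may depend arbitrarily on the code, the channel parameters and all earlier outcomes. At the end, every qubit is measured in the computational basis, and $v$ is an arbitrary function of everything observed. The *size* is the largest number of steps on a path of the tree. The final measurement and all classical computation are free.

A decoder is *static* if it is a fixed sequence of unitary gates followed by the final measurement. Its tree has only one path.

A *record* $\omega$ consists of a path and a final measurement outcome. It defines a linear functional $\langle\omega|$ on the input space, and $\sum_\omega|\omega\rangle\langle\omega|=\mathbb 1$. If the decoder outputs $v(\omega)$ on this record, we set

$$w_\omega(s)=(-1)^{v(\omega)\cdot s}\langle\omega|\psi_s\rangle,\qquad\text{so that}\qquad\sum_\omega|w_\omega(s)|^2=1. \tag{3}$$

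## 3 Description of the optimal decoders

### 3.1 The optimality condition

The optimal success probability is known [4, 7]. We need a form of this fact that describes every decoder attaining it.

**Lemma 3.1.** *The suboptimality of a decoder for $U$ is*

$$\epsilon=2^{-\ell}\sum_\omega\ \sum_{\{s,s'\}:\,s+s'\in U}\sqrt{P(s)P(s')}\;|w_\omega(s)-w_\omega(s')|^2, \tag{4}$$

*where the inner sum is over unordered pairs. In particular, the decoder is optimal if and only if every $w_\omega$ is constant on every coset of $U$.*

*Proof.* Given $\omega$, the decoder succeeds when $u\in v(\omega)+U^\perp$. Summing over these $u$ and using (1), the success probability is

$$2^{-\ell}\sum_\omega\sum_{H\in\mathbb F_2^k/U}\Big|\sum_{s\in H}\sqrt{P(s)}\,w_\omega(s)\Big|^2 .$$

For positive numbers $a_s$ we have the identity

$$\Big|\sum_sa_sw(s)\Big|^2=\Big(\sum_sa_s\Big)\sum_sa_s|w(s)|^2-\sum_{\{s,s'\}}a_sa_{s'}|w(s)-w(s')|^2 .$$

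Apply it on each coset with $a_s=\sqrt{P(s)}$. By (3), the success probability equals

$$p^*:=2^{-\ell}\sum_H\Big(\sum_{s\in H}\sqrt{P(s)}\Big)^2$$

minus the right side of (4). The same calculation applies to any POVM after refining it to rank one.

The pretty good measurement has vectors $|f_v\rangle=2^{-k/2}\sum_s(-1)^{v\cdot s}|\psi_s\rangle$, for which $w$ is constant. Hence $p^*$ is the optimum. ∎

### 3.2 Circuit constructions

The following constructions are variants of those in [3, 4]. We include them to make the gate counts in our model explicit. A one-qubit $R_y$ rotation whose angle depends arbitrarily on $r$ control qubits costs $O(2^r)$ gates [19].

**Proposition 3.2.** *For all channel parameters, the following hold.*

*(a) Every $(n,k)$ code has a static decoder of size $O(n2^k)$ that is optimal for every $U$.*

*(b) A code with a tree Tanner graph has, for every $U$ of dimension $\ell$, an optimal adaptive decoder of size $O(n2^\ell)$.*

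*Proof.* For a set $I$ of coordinates, let $W_I$ be the span of the columns in $I$. For $s\in W_I$, define $|\psi^I_s\rangle$ as above, using only these coordinates.

(a) Take $G$ systematic, so that $|\psi_s^{[k]}\rangle=|s\rangle$. For $i>k$,

$$|\psi_s^{[i]}\rangle=a_s|\psi_s^{[i-1]}\rangle|0\rangle+b_s|\psi_{s+g_i}^{[i-1]}\rangle|1\rangle,$$

where $a_s,b_s\ge0$, and $a_s^2,b_s^2$ are the conditional probabilities of $e_i=0,1$.

Suppose $|\psi_s^{[i-1]}\rangle$ has been mapped to $|s\rangle$ for all $s$. At most $k$ CNOT gates then turn the displayed state into $|s\rangle(a_s|0\rangle+b_s|1\rangle)$. The rotation

$$a_s\mathbb 1+b_s\begin{pmatrix}0&1\\-1&0\end{pmatrix}, \tag{5}$$

controlled by $s$, resets the last qubit. After coordinate $n$, Hadamard gates and the final measurement realize the vectors $|f_v\rangle$.

(b) Use a message-passing graph of the code [3]. This is a binary tree whose leaves are the coordinates and whose edges each carry one bit. Let $I$ be the set of leaves below an edge. Given the bit on that edge, the two sides vary independently. A linear function determined by each side separately is therefore a function of that bit, so $\dim(W_I\cap W_{I^c})\le1$. Consequently,

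$$R_I:=W_I\cap(W_{I^c}+U)$$

has dimension at most $\ell+1$.

Working towards the root, we map $|\psi^I_s\rangle$ to $|s\rangle$ and measure $s$ modulo $R_I$. This leaves at most $\ell+1$ unmeasured qubits. The outcome is determined by the coset of the total syndrome $Ge$ modulo $U$.

At a node joining $I$ and $J$, the state $|\psi_s^{I\cup J}\rangle$ is a superposition of at most two states $|\psi^I_{s_1}\rangle|\psi^J_{s_2}\rangle$ with $s_1+s_2=s$. The two decompositions differ by an element of $W_I\cap W_J\subseteq R_I\cap R_J$, so earlier measurements have not distinguished them. An affine change of coordinates, using $O(\ell^2)$ gates, separates $s$ from the bit that labels the decomposition. We measure $s$ modulo $R_{I\cup J}$ and reset that bit by a rotation with at most $\ell+1$ controls.

At the root, $R_I=U$. Measuring the remaining $\ell$ qubits in the Hadamard basis gives a linear function on $U$, which we extend to an output $v$. Every $w_\omega$ is then constant on cosets of $U$. ∎

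### 3.3 Counting square roots

**Lemma 3.3.** *For each path with $T$ steps there is a point $K\in\mathbb C^{16T}$ with the following property. For every record $\omega$ on that path,*

$$\sqrt{P(s)}\,w_\omega(s)=\kappa_\omega A_{\omega,s}(K)\qquad\text{for all }s, \tag{6}$$

*where $\kappa_\omega>0$ and $A_{\omega,s}$ is an integer polynomial. This polynomial is homogeneous of degree one in each of $T$ blocks of $16$ variables. The absolute values of its coefficients sum to at most $2^n4^T$.*

*Proof.* Let $K_1,\dots,K_T$ be the Kraus operators on the path. Absorb $\mathrm{diag}(\cos\frac{\theta_i}2,\sin\frac{\theta_i}2)$ into the first operator that touches qubit $i$, and let $K$ list the entries of the resulting matrices. If $\omega$ has final outcome $z$, take

$$A_{\omega,s}=(-1)^{v(\omega)\cdot s}\sum_{e:\,Ge=s}\langle z|K_T\cdots K_1|e,0\rangle,$$

regarded as a polynomial in those entries. If qubit $i$ is never touched, then $z$ fixes $e_i$, and its weight goes into $\kappa_\omega$. Each input string contributes at most $4^T$ monomials. ∎

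Call $N$ pairs $(s_j,s_j')$ *independent* if no nonempty subproduct of the ratios $r_j=P(s_j)/P(s_j')$ is a square in $\mathbb K$. By Kummer theory, $\mathbb K(\sqrt{r_1},\dots,\sqrt{r_N})$ then has degree $2^N$ over $\mathbb K$. The $2^N$ numbers $\prod_{j\in J}\sqrt{r_j}$, for $J\subseteq[N]$, are thus linearly independent over $\mathbb Q$.

**Lemma 3.4.** *Suppose there are $N\ge1$ independent pairs with $s_j+s_j'\in U$. Then every optimal static decoder for $U$ has size at least*

$$\frac{N}{15\log(N+1)}.$$

*If all the $s_j$ lie in one coset of $U$, the same bound holds for optimal adaptive decoders.*

*Proof.* We first choose records $\omega_j$ on a common path with $w_{\omega_j}(s_j)\ne0$. For a static decoder, they exist by (3). For an adaptive decoder, choose a record with $w_\omega(s_1)\ne0$. By Lemma 3.1 it serves for every $j$.

Let the path have $T$ steps. For $J\subseteq[N]$ put

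$$F_J=\prod_{j\in J}A_{\omega_j,s_j}\prod_{j\notin J}A_{\omega_j,s_j'}. \tag{7}$$

Lemma 3.1 and (6) give $F_\varnothing(K)\ne0$ and

$$F_J(K)=F_\varnothing(K)\prod_{j\in J}\sqrt{r_j}.$$

The $2^N$ integer polynomials $F_J$ are therefore linearly independent over $\mathbb Q$. Each is homogeneous of degree $N$ in every block of $16$ variables. There are at most $(N+1)^{15T}$ monomials of this kind, so $2^N\le(N+1)^{15T}$. ∎

For block decoding, the proof can start from any record that occurs with nonzero probability. The bound then holds for the length of *every* run of the decoder.

## 4 Generic channel parameters

A code is *indecomposable* if it is not a direct sum of codes on two disjoint nonempty sets of coordinates. We assume in this section that the overlaps are algebraically independent over $\mathbb Q$. This excludes a set of parameter vectors of Lebesgue measure zero.

**Theorem 4.1.** *Let $\mathcal C$ be an indecomposable $(n,k)$ code with $n\ge2$. Let $\cos\theta_1,\dots,\cos\theta_n$ be algebraically independent, and let $U$ have dimension $\ell\ge1$.*

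*(a) Every optimal adaptive decoder for $U$ has size at least $(2^\ell-1)/(15\ell)$.*

*(b) Every optimal static decoder for $U$ has size at least $2^k/(30k)$.*

*Proof.* The numbers $t_i=\tan^2\frac{\theta_i}2$ are algebraically independent and generate $\mathbb K$. We have $P(s)=\mu(0)Z_s(t)$, where

$$Z_s(t)=\sum_{e:\,Ge=s}\prod_it_i^{e_i}.$$

Indecomposability implies $\mathcal C^\perp\ne\{0\}$, so $Z_s$ is nonconstant.

We claim that $Z_s$ is irreducible. Since it is multilinear, the factors in any factorization involve disjoint variables. Two nonconstant factors would therefore make the set of exponent vectors a Cartesian product across a nontrivial partition of the coordinates. This set is a coset of $\mathcal C^\perp$. Its difference set $\mathcal C^\perp$ would be a direct sum across the same partition, and so would $\mathcal C$. This proves the claim.

Different $Z_s$ have different monomials, so no two are proportional. By unique factorization, no nonempty product of distinct $Z_s$ is a square in $\mathbb K$.

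For (a), apply Lemma 3.4 to the $2^\ell-1$ pairs $(s,0)$ with $s\in U\setminus\{0\}$. For (b), fix a nonzero $a\in U$ and use the $2^{k-1}$ disjoint pairs $(s,s+a)$. ∎

Together with Proposition 3.2, this determines the cost of exact block decoding up to a factor $O(nk)$. In particular, on indecomposable tree codes with generic parameters, the exponential circuit of [3] has the smallest possible size up to polynomial factors. For a single bit of such a code, intermediate measurements reduce the cost from $\Omega(2^k/k)$ to $O(n)$.

## 5 A single fixed channel

We now take all $\theta_i$ equal to $\theta$ and write $c=\cos\theta$. Let $\mathcal A_m$ be the code with bits

$$x_1,\dots,x_m,\qquad y_1,\dots,y_m,\qquad x_1',\dots,x_8'$$

and parity checks

$$y_{j-1}+x_j+y_j=0\quad(1\le j\le m),\qquad y_m+x_1'+\dots+x_8'=0,$$

where $y_0:=0$. This is a systematic accumulator followed by one parity check. It has a tree Tanner graph and a two-state trellis, with $n=2m+8$ and $k=m+7$.

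**Theorem 5.1.** *There is an absolute constant $\eta>0$ such that the following holds for every $\theta\in(0,\pi)$ other than $\pi/2$. Let $T$ be the size of an optimal adaptive block decoder for $\mathcal A_m$, or of an optimal static decoder for its bit $y_m$.*

*(a) If $\cos\theta$ is transcendental, then $T\ge2^{k-7}/(30nk)$.*

*(b) In all cases, $T\ge2^{\eta n}$ for every $m\ge m_0(\theta)$.*

The exception is necessary, since at $\theta=\pi/2$ the channel outputs are orthogonal.

### 5.1 The branch list

For $\sigma\in\{\pm1\}^m$, apply (2) to the vector $e$ that assigns the sign $\sigma_j$ to $x_j$, the sign $\pm1$ to $y_m$, and the sign $+1$ to every other bit. Summing successively over the states $y_j$ gives $2^kP(Ge)=Z_\sigma^\pm(c)$, where

$$Z_\sigma^\pm(c)=\begin{pmatrix}E&\pm O\end{pmatrix}M_{\sigma_m}\cdots M_{\sigma_1}\begin{pmatrix}1\\0\end{pmatrix},\qquad M_\pm=\begin{pmatrix}1&0\\0&c\end{pmatrix}\begin{pmatrix}1&\pm c\\\pm c&1\end{pmatrix}. \tag{8}$$

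Here $E$ and $O$ are the even and odd parts of $(1+c)^8$. The $Z_\sigma^\pm$ are integer polynomials of degree at most $n$, and the absolute values of their coefficients sum to at most $2^k$.

The two syndromes in (8) differ by the column of $y_m$. The ratios

$$r_\sigma=Z_\sigma^+(c)/Z_\sigma^-(c)$$

may therefore be used in Lemma 3.4 for both tasks in the theorem. Let $\rho$ be the size of a maximal independent subfamily. Every $r_\sigma$ is a product of members of this subfamily times a square in $\mathbb Q(c)$.

After $j$ matrices have been applied in (8), the column vector has the form $a_j(1,cq_j)^{\mathsf T}$. Here $a_0=1$, $q_0=0$, and

$$a_j=a_{j-1}(1+\sigma_jc^2q_{j-1}),\qquad q_j=f_{\sigma_j}(q_{j-1}),\qquad f_\pm(q)=\frac{c(q\pm1)}{1\pm c^2q}. \tag{9}$$

### 5.2 Transcendental overlap

**Lemma 5.2.** *If $c$ is transcendental, then $\rho\ge2^m/(2n)$.*

*Proof.* We may identify $\mathbb Q(c)$ with a field of rational functions and let $c$ vary over $\mathbb C$. We will show that each $r_\sigma$ has a simple zero $c_\sigma$, and that these zeros are distinct.

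Put $c=\tanh\beta$ with $|\beta|\le\frac14$. Then $|c|\le\tan\frac14<0.3$. For $|q|\le\frac12$,

$$|f_\pm(q)|\le\frac{0.45}{1-0.045}<\frac12 .$$

Hence every $q_j$ is analytic on this closed disc, with $|q_j|\le\frac12$, and $a_m$ has no zero there.

Suppose $c\ne0$. Then $q_m\ne0$ by (9), and both Möbius maps $f_\pm$ are injective. Their images of the disc $|q|\le\frac12$ are disjoint, because $f_+(q)=f_-(q')$ would imply

$$2(1-c^2qq')=(1+c^2)(q'-q).$$

The left side has modulus greater than $1.9$, while the right side has modulus less than $1.1$. Thus $q_m$ determines $\sigma_m$ and $q_{m-1}$, and by induction it determines $\sigma$.

Set $\chi_\sigma(\beta)=\operatorname{artanh}(cq_m)$, so that $|\chi_\sigma|<0.16$. Since $1\pm c=e^{\pm\beta}/\cosh\beta$, equation (8) becomes

$$Z_\sigma^\pm=\frac{a_m\cosh(8\beta\pm\chi_\sigma)}{\cosh^8\!\beta\,\cosh\chi_\sigma}.$$

On the circle $|\beta|=\frac14$ we have $|8\beta|=2>\frac\pi2+0.16$. By Rouché's theorem, the equation

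$$8\beta+\chi_\sigma(\beta)=\tfrac{i\pi}2 \tag{10}$$

has exactly one solution $\beta_\sigma$ in the disc, and this solution is simple. It is nonzero because $\chi_\sigma(0)=0$.

At $\beta_\sigma$, the function $Z_\sigma^+$ has a simple zero. The function $Z_\sigma^-$ does not vanish there, since

$$\cosh(8\beta_\sigma-\chi_\sigma)=-i\sinh2\chi_\sigma\ne0 .$$

As $\tanh$ is injective with nonzero derivative on the disc, $c_\sigma=\tanh\beta_\sigma$ is a simple zero of $r_\sigma$.

If $c_\sigma=c_\tau$, then (10) shows that $\chi_\sigma$ and $\chi_\tau$ agree at that point. So do the two values of $q_m$, and hence $\sigma=\tau$.

A square has even order at every point. Each of the $2^m$ points $c_\sigma$ must therefore be a zero or pole of a member of a maximal independent subfamily. Each member has at most $2n$ zeros and poles in $\mathbb C$, so $2n\rho\ge2^m$. ∎

### 5.3 Algebraic overlap

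Independent rational functions can take dependent values at an algebraic point. Lemma 5.2 thus says nothing about overlaps such as $\frac12$ or $\frac1{\sqrt2}$. These are covered by the next lemma.

**Lemma 5.3.** *There is an absolute constant $\eta\in(0,\frac1{10}]$ such that, for every real algebraic $c$ with $0<|c|<1$, we have $\rho\ge2^{2\eta n}$ for all $m\ge m_0(c)$.*

The proof replaces simple zeros by primes at which some $r_\sigma$ has valuation one. It is given in Appendix A.

*Proof of Theorem 5.1.* Since $\rho\le2^m$, Lemma 3.4 gives $T\ge\rho/(15k)$. Lemma 5.2 yields (a), which implies (b) for transcendental $c$. Lemma 5.3 yields (b) for algebraic $c$. ∎

## 6 Finite precision

When the overlap is rational, the counting argument can be made quantitative.

**Theorem 6.1.** *Fix $\theta\in(0,\pi)$ with $\cos\theta$ rational and nonzero. There is a constant $\gamma=\gamma(\theta)$ such that the following holds for all sufficiently large $m$. If $2\le T\le2^{\eta n}$, then every adaptive block decoder for $\mathcal A_m$ of size at most $T$ has suboptimality*

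$$\epsilon\ge\exp\!\big(-nT^{\gamma T}\big).$$

Writing $\lambda=\log(\frac1n\ln\frac1\epsilon)$, the required size is thus $\Omega(\lambda/\log\lambda)$ for large $\lambda$, until it reaches $2^{\eta n}$. This grows much more slowly than the $\mathrm{polylog}\frac1\epsilon$ upper bounds of [3, 4]. In our gate model, raising the lower bound to match them would settle a major open problem.

**Proposition 6.2.** *Suppose $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, and fix $\theta\in(0,\pi)$ with $\cos\theta$ rational. For $0<\epsilon\le\frac14$, every binary linear code of length $n$ then has a static block decoder with suboptimality at most $\epsilon$ and size $\mathrm{poly}(n,\log\log\frac1\epsilon)$.*

Both statements are proved in Appendix B.

## 7 Future directions

At a fixed channel, indecomposability alone does not imply hardness. For the single parity-check code, the rotation (5) depends only on the Hamming weight of $s$, so an exact circuit of polynomial size exists. One may ask whether the exact cost of a tree code is always polynomially related to its length and the number of *distinct* angles in its branch lists. Balanced computation trees of LDPC codes are a natural test case.

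We have not optimized $\eta$. It would be interesting to know whether $\mathcal A_m$ requires $2^{k-o(k)}$ operations for every nonzero algebraic overlap, as it does for every transcendental one.

## A Proof of Lemma 5.3

Here $\mathbb K=\mathbb Q(c)$ is a number field. Implied constants may depend on $c$.

By a *prime* we mean an unramified prime ideal $\mathfrak p$ of $\mathcal O_{\mathbb K}$ whose norm is a rational prime $p\ge5$, and at which $c$, $1-c^2$, $E$ and $O$ are units. These four numbers are nonzero, so the last condition excludes finitely many ideals. For a prime in this sense, $\mathcal O_{\mathbb K}/\mathfrak p^2\cong\mathbb Z/p^2$.

We use three published results.

1. **Prime ideal theorem.** The number of primes with norm in $[Q,2Q]$ is $(1+o(1))Q/\ln Q$. Prime ideals of higher residue degree contribute only $O(\sqrt Q)$ to the usual count.
2. **Dickson's classification** (see [13]). For $p\ge5$, every proper subgroup of $\mathrm{PSL}_2(\mathbb F_p)$ has order at most $60$ or has trivial second derived subgroup.
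3. **Growth** ([14]; [15, Theorem 4]). There are absolute constants $\alpha,\kappa>0$ such that every generating set $S$ of $\mathrm{PSL}_2(\mathbb F_p)$, for $p\ge5$, satisfies $S^3=\mathrm{PSL}_2(\mathbb F_p)$ or $|S^3|\ge\kappa|S|^{1+\alpha}$.

We also need an elementary *norm estimate*. Suppose $f\in\mathbb Z[X]$ has degree $O(d)$ and coefficients of size $2^{O(d)}$, and $f(c)\ne0$. Then the norms of the primes dividing $f(c)$ have product $2^{O(d)}$. Indeed, multiplying $f(c)$ by a suitable integer of size $2^{O(d)}$ gives a nonzero algebraic integer whose conjugates all have size $2^{O(d)}$.

### A.1 Generation modulo primes

Both matrices $M_\pm$ have determinant $\delta=c(1-c^2)$. Let $S_j\subseteq\mathrm{PSL}_2(\mathbb K)$ consist of the elements

$$\delta^{-j}M_{\sigma_{2j}}\cdots M_{\sigma_1}.$$

Then $S_iS_j=S_{i+j}$.

The maps $f_\pm$ of (9) send the real interval $(-1,1)$ injectively into itself. To see this, note that $f_\pm(q)=(a+b)/(1+ab)$ with $a=cq$ and $b=\pm c$. Their images have opposite signs. Distinct words of equal length therefore send $0$ to distinct points, and so $|S_j|=4^j$.

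Let $\Gamma$ be the group generated by all $g^{-1}g'$ with $g,g'\in S_1$. Since $g^{-1}g'=(Wg)^{-1}(Wg')$ for $W\in S_{j-1}$, the group generated by $S_j$ contains $\Gamma$ for every $j\ge1$.

**Claim A.1.** *For all but finitely many primes, $\Gamma$ reduces onto $\mathrm{PSL}_2(\mathbb F_p)$.*

*Proof.* The group $\Gamma$ contains $B=M_+^{-1}M_-$ and $B'=M_+^{-1}BM_+$. By (8), $B$ has eigenvectors $(1,\pm1)^{\mathsf T}$, with eigenvalues $\big(\frac{1-c}{1+c}\big)^{\pm1}$. It is thus hyperbolic.

The matrix $M_+$ sends these eigenvectors to multiples of $(1,\pm c)^{\mathsf T}$. Hence $B$ and $B'$ have no common fixed point on the real projective line. By the ping-pong lemma, high powers of them generate a free group of rank two.

In particular, $\Gamma$ contains $61$ distinct elements and a nontrivial element of its second derived subgroup. These remain distinct and nontrivial, respectively, modulo all but finitely many primes. Dickson's classification finishes the proof. ∎

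### A.2 Short words cover the group

**Claim A.2.** *There is an absolute positive integer $\nu$ with the following property. For all sufficiently large $j$, and $Q=4^j$, there are at least $Q/(3\ln Q)$ primes modulo which both $\Gamma$ and $S_{\nu j}$ reduce onto $\mathrm{PSL}_2(\mathbb F_p)$.*

*Proof.* Consider the primes with norm in $[Q,2Q]$. For large $j$, Claim A.1 applies to all of them.

Let $W,W'$ be the matrix products of two distinct words of length $2j$. Both $W-W'$ and $W+W'$ are nonzero; fix a nonzero entry of each. If the words agree in $\mathrm{PSL}_2(\mathbb F_p)$, then $\mathfrak p$ divides one of these two entries. By the norm estimate, this happens for only $O(1)$ primes of norm at least $Q$.

The number of coinciding pairs, summed over our primes, is therefore $O(Q^2)$. For at least half of the primes it is $O(Q\log Q)$. For each such prime, the Cauchy–Schwarz inequality shows that the reduction of $S_j$ has at least

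$$\frac{Q^2}{Q+O(Q\log Q)}\ge\sqrt Q$$

elements.

The reductions of $S_j,S_{3j},S_{9j},\dots$ all generate $\mathrm{PSL}_2(\mathbb F_p)$. For large $Q$, the growth theorem shows that each tripling either fills the group or raises the cardinality at least to the power $1+\alpha/2$. The group has at most $8Q^3$ elements, so it is filled after an absolutely bounded number of triplings. ∎

### A.3 Divisibility exactly once

Put $j=\lfloor(m-2)/(4\nu)\rfloor$ and $h=\nu j$, so that $m\ge4h+2$.

**Claim A.3.** *For every prime supplied by Claim A.2, some $r_\sigma$ has $\mathfrak p$-adic valuation one.*

*Proof.* For $i\in\{h,h+1\}$, let

$$X_i=S_i\cdot(1:0)\subseteq\mathbb P^1(\mathbb Z/p^2).$$

Both sets reduce onto $\mathbb P^1(\mathbb F_p)$. We first show that at least one of these two reductions is not injective.

Suppose both are injective. Then both sets have $p+1$ elements, so $gX_h=X_{h+1}$ for all $g\in S_1$. It follows that $\Gamma$ preserves $X_h$.

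Choose an element of $\Gamma$ represented modulo $p^2$ by $\mathbb 1+Y$, where

$$Y\equiv\begin{pmatrix}0&1\\0&0\end{pmatrix}\pmod p.$$

Then $Y^2\equiv0\pmod p$ and $Y^4\equiv0\pmod{p^2}$. As $p\ge5$ divides $\binom p2$ and $\binom p3$,

$$(\mathbb 1+Y)^p\equiv\begin{pmatrix}1&p\\0&1\end{pmatrix}\pmod{p^2}.$$

This matrix preserves $X_h$ and acts trivially modulo $p$. By injectivity it fixes every point of $X_h$. But it moves every point $(x:1)$ to $(x+p:1)$, and $X_h$ contains $p$ points of this form. This is a contradiction.

For some $i\in\{h,h+1\}$, we therefore have two distinct points of $X_i$ with the same reduction. Since $m-2i\ge2h$, some word of length $m-2i$ sends this reduction to $(O:-E)$. To find it, apply any excess letters arbitrarily and then use the surjectivity of $S_h$.

The matrices $M_\pm$ are invertible modulo $p^2$. We thus obtain two words of length $m$ whose images of $(1:0)$ are distinct modulo $p^2$, while both reduce to $(O:-E)$ modulo $p$.

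The row vector $(E\ \ O)$ annihilates exactly one point of $\mathbb P^1(\mathbb Z/p^2)$. For at least one of the two words, $Z_\sigma^+$ therefore has valuation exactly one. Modulo $\mathfrak p$, the corresponding $Z_\sigma^-$ is a unit multiple of $2EO$, so it has valuation zero. ∎

Squares have even valuations. At each of these primes, some member of a maximal independent subfamily must thus have nonzero valuation. By the norm estimate, each member accounts for $O(m)$ primes. Consequently,

$$\rho=\Omega(Q/m^2)=\Omega\big(2^{n/(4\nu)}/n^2\big).$$

Lemma 5.3 follows with $\eta=1/(10\nu)$. ∎

## B Proofs for Section 6

### B.1 Proof of Theorem 6.1

Choose $N=\lceil\gamma_0T\log T\rceil$, where the absolute constant $\gamma_0$ is large enough that $2^N>(N+1)^{15T}$ for all $T\ge2$. For large $m$ we have $N\le2^{2\eta n}$. Lemma 5.3 then supplies $N$ independent pairs $(s_j,s_j')$.

Let $b$ be the denominator of $\cos\theta$, and put $D=(2b)^n$. Every $DP(s)$ is an integer between $1$ and $D$. Set $\xi^2=2^kD\epsilon$. We may assume $\xi\le1$, since otherwise $\epsilon\ge2^{-O(n)}$.

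By (4),

$$\sum_\omega\sum_s|w_\omega(s)-w_\omega(0)|^2\le\xi^2 .$$

Comparing with (3), we find a record with $w_\omega(0)\ne0$ and

$$|w_\omega(s)/w_\omega(0)-1|\le\xi\qquad\text{for all }s. \tag{11}$$

Form the polynomials $F_J$ of (7) using this record for every $j$. By the choice of $N$, they are linearly dependent. Their coefficient vectors have $\ell_1$-norm at most $H^N$, where $H=2^n4^T$. Cramer's rule and Hadamard's inequality give a nontrivial relation

$$\sum_J\lambda_JF_J=0,\qquad\lambda_J\in\mathbb Z,\quad|\lambda_J|\le H^{N2^N}.$$

Consider

$$\Delta=\sum_J\lambda_J\prod_{j\in J}\sqrt{DP(s_j)}\prod_{j\notin J}\sqrt{DP(s_j')}.$$

This number is nonzero by independence. It is an algebraic integer of degree at most $4^N$, and all its conjugates have modulus at most $\Lambda=2^NH^{N2^N}D^{N/2}$. Its norm is a nonzero integer, so $|\Delta|\ge\Lambda^{-4^N}$.

On the other hand, evaluate the relation at the point $K$ of Lemma 3.3. Equations (6) and (11) give

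$$|\Delta|\le\Lambda\big((1+\xi)^N-1\big)\le2^N\Lambda\xi .$$

Together these bounds yield $\ln\frac1\epsilon=O(nN^28^N)$. This is at most $nT^{\gamma T}$ for a suitable $\gamma(\theta)$. ∎

### B.2 Proof of Proposition 6.2

It suffices to approximate the at most $n$ controlled rotations (5) in Proposition 3.2(a). Write $V$ for one of them.

The numbers $a_s^2$ and $b_s^2$ are rationals with $O(n)$ digits, computable in polynomial space by summing over $e$. Newton iteration computes integer square roots with uniform circuits of polylogarithmic depth, and hence in polylogarithmic space. For $j\le2^h$, the $j$th binary digit of $a_s$ or $b_s$ can therefore be computed in space $\mathrm{poly}(n,h)$. Here we expand $1$ as $0.111\ldots$ By hypothesis, these digits have reversible circuits of size $\mathrm{poly}(n,h)$.

Prepare a register indexed by $(d,j)\in\{0,1\}\times\{1,\dots,2^h\}$, with probabilities

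$$\frac{2^{-j}}{2(1-2^{-2^h})}.$$

This takes $h+1$ one-qubit gates, because $2^{-j}$ factors over the binary digits of $j-1$.

If $d=1$, apply $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ to the target. Flip a flag qubit if the $j$th digit of the relevant coefficient is zero, using $a_s$ for $d=0$ and $b_s$ for $d=1$. Then undo the register preparation. The block of this circuit in which all ancillas start and end in zero is

$$A=\tfrac12V+O(2^{-2^h})$$

in operator norm.

One round of oblivious amplitude amplification [20] uses the circuit or its inverse three times and replaces this block by

$$3A-4AA^\dagger A=V+O(2^{-2^h}).$$

By unitarity, the full output state is within $O(2^{-2^{h-1}})$ of the desired one. Taking $h=\log\log(n/\epsilon)+O(1)$ and adding the errors of the rotations proves the claim. ∎
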